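# Joint Learning of Linear Dynamical Systems without Time Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state distribution of a Gaussian linear system does not determine its transition matrix. We show that related systems can supply the missing information. Suppose that $M$ stable transition matrices of size $d\times d$ are unknown combinations of $k<d/2$ unknown basis matrices, and that the systems share an unknown noise covariance. Generically, their steady-state covariances are consistent with a continuum of models when $M\le 2k$, and with finitely many when $M=2k+1$. When $M\ge 2k+2$, they determine the noise covariance, and every transition matrix up to its sign. We also give an estimator that uses $T$ unordered states per system. For a class of dense random systems and large $T$, its squared error per system is of order $k/T+kd^2/(MT)$, with a dimension-free constant. This order is optimal even when the ordered trajectories are available.

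*Keywords:* Multiple Linear Systems; Shared Basis; Lyapunov Equation; Identifiability; Steady-State Data.

## 1 Introduction

Transition matrices of linear time-invariant systems are usually estimated by regressing each state on its predecessor. Modi, Faradonbeh, Tewari and Michailidis [1] showed that related systems can be learned more accurately together. If $M$ transition matrices are unknown combinations of $k$ unknown basis matrices, then trajectories of length $T$ give an average squared error of order $k/T+kd^2/(MT)$, up to logarithmic factors. Later papers study other shared structures, other algorithms and sharp rates [2–5]. All of them use regressor–response pairs.

In [1], the sample covariance matrices of the states are auxiliary quantities, to be bounded from above and below. In some applications, they are essentially all that can be measured. Sequencing destroys the cell, for example, so gene expression data often consist of unordered steady-state samples. We ask whether the shared basis can replace the missing time order: *do the covariance matrices alone determine the dynamics?*

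For a single unstructured system they do not. Huang and Schneider proposed algorithms for unordered data [6] and used such data to regularize regression on short trajectories [7]. Existing identifiability results rely on sparsity [8–10], non-Gaussian noise [11, 12], or interventions [13, 14]. Closer to our setting, the spatial modes of a reaction–diffusion system give a family of Lyapunov equations whose drift is affine in a known parameter [15]. Here the matrices are dense and the noise is Gaussian. The basis, the coefficients and the noise covariance are all unknown. We know of no earlier identifiability result in this setting.

Our first contribution is to find how many systems are needed. We determine the exact threshold for finite identifiability, and the threshold for uniqueness to within one system. Our second contribution is to show that, for dense random systems, losing the time order costs only a constant factor in large-sample accuracy.

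The proofs study how the covariance changes along a ray $r\mapsto rW$ in the span of the basis. Several ingredients have precedents. Simultaneous diagonalization is used for identification across environments in [16], and the removal of a skew-symmetric ambiguity by a second covariance appears in [17]. That one extra measurement turns finiteness into uniqueness is known for generic linear measurements [18]. Our measurements are structured and need a separate argument. The Cheeger argument for commutators follows Hastings [19].

Section 2 sets up the problem, and Sections 3 and 4 state the results. Sections 5–7 prove them, using the random matrix bounds collected in Section 8.

**Notation.** We write $A'$ for the transpose, $\operatorname{sym}A=(A+A')/2$, and $[A,B]=AB-BA$. The space of real $d\times d$ matrices is $\mathbb M$. Its symmetric subspace $\mathbb S$ has dimension $N=d(d+1)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants.

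## 2 Problem Formulation

For $m=1,\dots,M$, the state of system $m$ evolves from a fixed initial value as
$$x_m(t+1)=A_mx_m(t)+\eta_m(t+1).\tag{1}$$

**Assumption 1.** Each $A_m$ is stable, that is, its spectral radius is less than one.

**Assumption 2.** The vectors $\eta_m(t)$ are independent $\mathcal N(0,C)$, where $C\succ0$ is unknown.

**Assumption 3 (Shared basis).** We have $A_m=\sum_{i=1}^k\beta_m[i]W_i$ for unknown $W_i\in\mathbb M$ and $\beta_m\in\mathbb R^k$. We write $\mathcal W=\operatorname{span}(W_1,\dots,W_k)$.

The learner sees only $\widehat\Gamma_m=T^{-1}\sum_{t=0}^{T-1}x_m(t)x_m(t)'$. Our results also hold if $\widehat\Gamma_m$ is formed from $T$ independent steady-state samples. In either case it converges to $\Gamma_m=\Gamma(A_m,C)$, where $\Gamma(A,C)=\sum_{j\ge0}A^jCA'^j$ solves
$$\Gamma=A\Gamma A'+C.\tag{2}$$
Recall that (2) with $\Gamma,C\succ0$ forces $A$ to be stable.

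For one system, (2) leaves $d^2$ degrees of freedom. Any $0\prec\tilde C\prec\Gamma$ and any orthogonal $O$ give a solution $\tilde A=(\Gamma-\tilde C)^{1/2}O\Gamma^{-1/2}$.

Let $\mathcal P_M$ be the set of parameters $\theta=(A_1,\dots,A_M,C)$ allowed by the assumptions, and let $\Psi(\theta)=(\Gamma_1,\dots,\Gamma_M)$. Two parameters are *equivalent* if they have the same image under $\Psi$. Changing the sign of any $A_m$ gives an equivalent parameter.

For $M\ge k$, the parameters whose matrices span exactly $k$ dimensions form a manifold of dimension
$$p_M=k(d^2-k)+Mk+N.$$
Its tangent vectors are the tuples $(E_1,\dots,E_M,Y)$ with
$$E_m=\Phi(\beta_m)+w_m,\qquad \Phi:\mathbb R^k\to\mathcal W^\perp\text{ linear},\quad w_m\in\mathcal W,\quad Y\in\mathbb S.\tag{3}$$
A semialgebraic subset of $\mathcal P_M$ of dimension less than $p_M$ is *negligible*. A property is *generic* if it holds outside a negligible set.

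## 3 Joint Learning from Covariance Matrices

**Theorem 1 (Identifiability).** *Let $1\le k<d/2$ and $M\ge k$. The following hold for generic $\theta\in\mathcal P_M$.*

1. *If $M\le2k$, a continuum of parameters is equivalent to $\theta$.*
2. *If $M\ge2k+1$, only finitely many are, and the differential $d\Psi$ is injective at $\theta$.*
3. *If $M\ge2k+2$, the only equivalent parameters are $(\pm A_1,\dots,\pm A_M,C)$.*

With ordered data, pooling starts to help when $M>k$ [1]. Theorem 1 says that about twice as many systems make the order unnecessary, however large $d$ is. For the dimensions $d=25$, $k=10$ simulated in [1], 22 covariance matrices suffice and 20 do not.

The conclusions are invariant under $(A_m,C)\mapsto(gA_mg^{-1},gCg')$ for invertible $g$. So they also hold generically for each fixed true $C$, and almost surely when the $W_i$ and $\beta_m$ have a joint density.

The bound in part 3 cannot be lowered in general. Let $k=1$, $M=3$ and $A_j=r_jW$ with $0<r_1<r_2<r_3$. Then $\Gamma_j-\Gamma_1=WP_jW'$, where $P_j=r_j^2\Gamma_j-r_1^2\Gamma_1$. Simultaneous diagonalization gives $2^d$ matrices $Q$ with $QP_jQ'=P_j$ for $j=2,3$. Each basis matrix $WQ$, with noise covariance $\Gamma_1-r_1^2WQ\Gamma_1Q'W'$, reproduces all three $\Gamma_j$. This noise covariance is positive definite for all small $W$.

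Next we turn to estimation. Given any $0<c_0\le\lambda_{\min}(C)$, let $(\widehat A_1,\dots,\widehat A_M,\widehat C)$ minimize
$$\sum_{m=1}^M\big\|A_m\widehat\Gamma_mA_m'+C-\widehat\Gamma_m\big\|^2\quad\text{subject to}\quad\dim\operatorname{span}(A_1,\dots,A_M)\le k,\quad C\succeq c_0I.\tag{4}$$
The last constraint excludes the trivial solution $A_m=I$, $C=0$.

**Definition 1.** A parameter is *regular* if the conclusions of parts 2 and 3 hold at it. For a tangent vector (3), set $\mathcal L_m=2\operatorname{sym}(E_m\Gamma_mA_m')+Y$, and define
$$\mu(\theta)=\min_{(E,Y)\ne0}\frac{\sum_m\|\mathcal L_m\|^2}{\sum_m\|E_m\|^2+M\|Y\|^2}.$$

Differentiating (2) shows that $\ker d\Psi$ is given by $\mathcal L_1=\dots=\mathcal L_M=0$. Hence $\mu(\theta)>0$ at regular parameters.

**Theorem 2 (Estimation error).** *Let $\theta$ be regular and $\bar\gamma=\max_m\|\Gamma_m\|_{\rm op}$. For each $\delta\in(0,1)$ there is $T_0=T_0(\theta,c_0,\delta)$, also depending on the initial states, such that for $T\ge T_0$, with probability at least $1-\delta$,*
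$$\frac1M\sum_{m=1}^M\min_\pm\|\widehat A_m\pm A_m\|^2+\|\widehat C-C\|^2\lesssim\frac{\bar\gamma^2}{\mu(\theta)}\left(\frac kT+\frac{kd^2+\log(1/\delta)}{MT}\right).$$

This is a large-sample guarantee for a global minimizer of a non-convex loss. We do not bound $T_0$ or the cost of solving (4).

## 4 The Cost of Losing Time Order

Theorem 2 has the same two terms as the bound in [1], but $\mu(\theta)$ could in principle vanish rapidly as $d$ grows. We rule this out for persistent systems with weak, dense random couplings.

**Assumption 4.** Let $Z_1,\dots,Z_k$ have $\mathcal N(0,1/d)$ entries, let $\xi_m$ be uniform on the unit ball of $\mathbb R^{k-1}$, and let $r_m$ be uniform on $[0.7,0.9]$, all independently. Set
$$W_1=I+\varepsilon Z_1,\qquad W_i=\varepsilon Z_i\ \ (i\ge2),\qquad\beta_m=r_m(1,\xi_m),\qquad C=I.$$

The estimator (4) does not use this information.

**Theorem 3.** *There is a universal $\varepsilon_0>0$ such that each $\varepsilon\in(0,\varepsilon_0]$ has a constant $c_\varepsilon>0$ with the following property. Suppose that Assumption 4 holds, $k<d/2$, and $M\ge c_\varepsilon^{-1}k\log d$. Then, with probability tending to one as $d\to\infty$, uniformly in $k$ and $M$, the systems are stable, $\theta$ is regular, $\bar\gamma\le6$, and $\mu(\theta)\ge c_\varepsilon$.*

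For these systems and large $T$, the error from unordered data is therefore
$$O_\varepsilon\left(\frac kT+\frac{kd^2}{MT}\right).\tag{5}$$

Ordered trajectories cannot improve this order, even when $C=I$ is known. Their Fisher information per time step in direction $E$ is $\sum_m\operatorname{tr}(E_m\Gamma_mE_m')\le6\sum_m\|E_m\|^2$. The space of directions has dimension $k(M+d^2-k)$. The local asymptotic minimax theorem [20] then gives a risk of at least $(1-o(1))\,k(M+d^2-k)/(6MT)$ as $T\to\infty$.

## 5 Proof of Theorem 1

We use the following facts about semialgebraic sets and maps [21].

- A set of full dimension in a manifold has interior points, and a discrete set is finite.
- For a map $f$ on $X$, we have $\dim f(X)\le\dim X\le\dim f(X)+\max_y\dim f^{-1}(y)$.
- Every relation has a semialgebraic selection, which is analytic off a set of smaller dimension.

For $M\le2k$, we have $p_M-MN\ge N-k(d-k)>0$. Part 1 follows from the constant rank theorem, applied where $d\Psi$ has maximal rank.

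### 5.1 Finitely Many Solutions

**Lemma 1.** *The following holds for $(W_1,\dots,W_k,C)$ outside a proper algebraic set, provided $C\succ0$ and $2W_1$ is stable. Put $\Gamma=\Gamma(W_1,C)$ and $\Lambda=\Gamma(2W_1,C)$. If $X\in\mathbb M$ and $u,v\in W_1^{-1}\mathcal W$ satisfy*
$$\operatorname{sym}(X\Gamma)=\operatorname{sym}(vC)=4\operatorname{sym}((X+u)\Lambda),\tag{6}$$
*then $X=u=v=0$.*

*Proof.* The coefficients of (6) are rational in the parameters, so one example suffices. Take distinct $\lambda_i\in(1,2)$ and $O\in SO(d)$, and set
$$\Gamma=I,\quad\Lambda=\operatorname{diag}(\lambda_i),\quad W_1=(\Lambda-I)^{1/2}O(4\Lambda-I)^{-1/2},\quad C=I-W_1W_1'\succ0.$$
Both Lyapunov equations hold. The diagonal entries of (6) give
$$u_{ii}+\kappa_i(vC)_{ii}=0,\qquad\kappa_i=1-1/(4\lambda_i).\tag{7}$$

Starting from $O=I$, a small rotation in the $(i,j)$ plane makes $C_{ij}\ne0$. A small rotation in the $(1,2)$ plane changes $C_{11}$ but not $C_{33}$ (note that $d\ge3$). By analyticity on $SO(d)$, we can choose $O$ so that all $C_{ij}\ne0$ and the vector $(\kappa_iC_{ii})_i$ is not constant.

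Since $e_i$ and $Ce_i$ are linearly independent, the diagonals of $U$ and $UC$ can be prescribed separately for $U\in\mathbb M$. Put $U_1=I$. As $2k\le d$, we can choose $U_2,\dots,U_k$ so that the $2k$ vectors $((U_l)_{ii})_i$ and $(\kappa_i(U_lC)_{ii})_i$ are independent. With $W_l=W_1U_l$, equation (7) forces $u=v=0$. Then $X$ is skew-symmetric and commutes with $\Lambda$, so $X=0$. ∎

**Proposition 1.** *Let $M\ge2k+1$, and let $\mathcal Z$ be negligible. For generic $\theta$, the differential $d\Psi$ is injective, and the set of equivalent parameters is finite and disjoint from $\mathcal Z$.*

*Proof.* Since $\Psi$ is rational in $(W,\beta,C)$, generic injectivity follows from one example. Choose small independent $W_i$ such that Lemma 1 holds with each $W_i$ in the role of $W_1$. Take the systems $W_i$ and $2W_i$ for $i\le k$, one system $tW_1$ with $t>0$ small, and further copies of $2W_1$ if needed.

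The components of a tangent vector at these systems can be written as
$$W_iX_i,\qquad 2W_i(X_i+u_i),\qquad W_1(tX_1+v/t),$$
with $u_i\in W_i^{-1}\mathcal W$ and $v\in W_1^{-1}\mathcal W$. Each extra copy has its own $u$. The kernel equation for $tW_1$ is
$$Y=-2W_1\operatorname{sym}\big((t^2X_1+v)\,\Gamma(tW_1,C)\big)W_1'.$$
The linear system of kernel equations thus extends continuously to $t=0$. There, the equations for $W_1$ and $2W_1$ become (6), so $X_1$, $u_1$, $v$ and $Y$ vanish. Lemma 1 with $v=0$ shows that the other unknowns vanish too. Injectivity persists for small $t>0$.

Enlarge $\mathcal Z$ to contain all parameters of rank below $k$ and all points where $d\Psi$ is not injective. Off $\mathcal Z$, the fibers of $\Psi$ are discrete, hence finite. So $\Psi^{-1}(\Psi(\mathcal Z))$ is negligible, and every $\theta$ outside it has the stated properties. ∎

This proves part 2. It also lets us assume that every parameter equivalent to a generic one is itself generic.

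### 5.2 Uniqueness

**Lemma 2.** *Let $H_1,H_2$ be symmetric $2d\times2d$ matrices with $\operatorname{rank}(H_2-\lambda H_1)\ge d$ for all real $\lambda$. Let $\lambda_1,\dots,\lambda_d$ be distinct. Then the set of $R\in\mathbb R^{d\times2d}$ with $RH_1R'=I$ and $RH_2R'=\operatorname{diag}(\lambda_i)$ has dimension at most $d^2-d$.*

*Proof.* Let $y_i'$ be the rows of $R$. Partition the solutions according to $J=\{i:(H_2-\lambda_iH_1)y_i=0\}$, and put $p=d-|J|$. For $i\in J$, the vector $y_i$ lies in a space of dimension at most $d$ and satisfies $y_i'H_1y_i=1$. It therefore contributes at most $d-1$ dimensions.

Fix these rows. The other rows form a matrix $R_0$ and lie in
$$\mathcal V=\{y:y'H_1y_i=0\text{ for }i\in J\},$$
which has dimension $d+p$ and is complementary to $\operatorname{span}(y_i:i\in J)$. They satisfy the $p(p+1)$ equations $R_0H_1R_0'=I$ and $R_0H_2R_0'=\Lambda_0$, where $\Lambda_0=\operatorname{diag}(\lambda_j:j\notin J)$.

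A linear dependence among the differentials of these equations is a pair of symmetric matrices $S_1,S_2$ such that $S_1R_0H_1+S_2R_0H_2$ vanishes on $\mathcal V$. This matrix also annihilates $y_i$ for $i\in J$, so it is zero. Multiplying by $R_0'$ gives $S_1=-S_2\Lambda_0$. Thus $S_2$ commutes with $\Lambda_0$ and is diagonal. Row $j$ now reads $(S_2)_{jj}\,y_j'(H_2-\lambda_jH_1)=0$, so $S_1=S_2=0$.

Hence $R_0$ contributes at most $p(d+p)-p(p+1)=p(d-1)$ dimensions, and the total is at most $d(d-1)$. ∎

*Proof of part 3.* By passing to subsets of the systems, it suffices to take $M=2k+2$ and to identify the last matrix up to sign. Equation (2) then identifies $C$.

Write $\theta=(\theta_0,A)$ with $\theta_0\in\mathcal P_{2k+1}$ and $A\in\mathcal W$. Suppose that the claim fails on a non-negligible set. Then, on some open coordinate box $\mathcal O$, there is an analytic semialgebraic map
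$$\theta\mapsto\tilde\theta=(\tilde\theta_0,\tilde A),\qquad\Psi(\tilde\theta)=\Psi(\theta),\qquad\tilde A\ne\pm A.$$
By Proposition 1, we may shrink $\mathcal O$ to make both $\theta$ and $\tilde\theta$ avoid any given negligible set.

For fixed $\theta_0$, the parameter $\tilde\theta_0$ is continuous in $A$ and takes finitely many values, so it is constant. Its $k$-dimensional span $\tilde{\mathcal W}$ and its noise covariance $\tilde C$ therefore do not depend on $A$. Since $d\Psi$ is injective, $A\mapsto\tilde A$ is a local diffeomorphism from $\mathcal W$ to $\tilde{\mathcal W}$. For $s$ near $1$, let $\gamma(s)\in\mathcal W$ be the preimage of $\sqrt s\,\tilde A$. Then $\gamma$ is analytic in $(\theta,s)$, $\gamma(1)=A$, and
$$\Gamma_{(s)}:=\Gamma(\sqrt s\,\tilde A,\tilde C)=\Gamma(\gamma(s),C).\tag{8}$$

For $1=s_1<s_2<s_3$, put $\gamma_j=\gamma(s_j)$ and $\Sigma_j=\Gamma_{(s_j)}$. Eliminating $C$ from (2) gives
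$$\gamma_j\Sigma_j\gamma_j'-\gamma_1\Sigma_1\gamma_1'=\Sigma_j-\Sigma_1,\qquad j=2,3.\tag{9}$$
Let $\ell$ be the largest dimension of $\operatorname{span}(\gamma_1,\gamma_2,\gamma_3)$, over $\theta\in\mathcal O$ and $s_2,s_3$ near $1$.

We exclude $\ell=3$ and $\ell=2$ by counting dimensions with $s_2,s_3$ fixed. As $\theta$ ranges over an open set, the triples $(\mathcal W,A,C)$ fill a set of dimension
$$n_*=k(d^2-k)+k+N.$$
On the other hand, each such triple arises from three choices:

- the pair $(\tilde A,\tilde C)$, which has $d^2+N$ dimensions and fixes the $\Sigma_j$;
- a solution of (9), which fixes $A=\gamma_1$ and $C=\Sigma_1-\gamma_1\Sigma_1\gamma_1'$;
- a space $\mathcal W$ containing the $\gamma_j$, which has $(k-\ell)(d^2-k)$ dimensions.

*Case I: $\ell=3$.* Fix $s_2,s_3$ and shrink $\mathcal O$ so that the $\gamma_j$ are independent. Given $\gamma_1$, equation (9) confines each of $\gamma_2,\gamma_3$ to an orbit of the orthogonal group, of dimension at most $d(d-1)/2$. The total dimension is at most
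$$(d^2+N)+(2d^2-d)+(k-3)(d^2-k)=n_*+2k-d<n_*,$$
a contradiction.

*Case II: $\ell=2$.* By analyticity, we can fix $s_2,s_3$ and shrink $\mathcal O$ so that the $\gamma_j$ are pairwise independent. Then $\gamma_3=c_1\gamma_1+c_2\gamma_2$ with $c_1c_2\ne0$.

For generic $(\tilde A,\tilde C)$, we have $\Sigma_2-\Sigma_1\succ0$, and $(\Sigma_2-\Sigma_1)^{-1}(\Sigma_3-\Sigma_1)$ has distinct eigenvalues. Indeed, for $\tilde C=I$ and $\tilde A=\operatorname{diag}(a_i)$ with distinct small $a_i>0$, these eigenvalues are
$$\frac{(s_3-1)(1-s_2a_i^2)}{(s_2-1)(1-s_3a_i^2)}.$$
Choose $g$ so that $g(\Sigma_2-\Sigma_1)g'=I$ and $g(\Sigma_3-\Sigma_1)g'$ is diagonal. For fixed $c_1,c_2$, equations (9) are those of Lemma 2, with $R=g\,(\gamma_1\ \ \gamma_2)$ and
$$H_1=\begin{pmatrix}-\Sigma_1&0\\0&\Sigma_2\end{pmatrix},\qquad H_2=\begin{pmatrix}c_1^2\Sigma_3-\Sigma_1&c_1c_2\Sigma_3\\c_1c_2\Sigma_3&c_2^2\Sigma_3\end{pmatrix}.$$
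The invertible off-diagonal block gives the rank condition. The total dimension is at most
$$(d^2+N)+2+(d^2-d)+(k-2)(d^2-k)=n_*+k+2-d.$$
This is less than $n_*$, because here $k\ge2$ and so $k+2\le2k<d$.

*Case III: $\ell=1$.* Now $\gamma(s)=\sqrt{t(s)}\,A$ with $t(1)=1$. Define operators on $\mathbb S$ by $LS=ASA'$ and $\tilde LS=\tilde AS\tilde A'$. Generically both are invertible, $A$ is not scalar, and the matrices $\tilde L^j\tilde C$ span $\mathbb S$. For an example of the last property, take $\tilde A=\operatorname{diag}(a_i)$ with distinct products $a_ia_j$, $i\le j$, and $\tilde C$ with no zero entry. Equation (8) gives
$$\Gamma_{(s)}-s\tilde L\Gamma_{(s)}=\tilde C,\qquad\Gamma_{(s)}-t(s)L\Gamma_{(s)}=C.\tag{10}$$

Solve either equation for $\Gamma_{(s)}$ and take the trace of the other. This shows that $s$ and $t$ are rational functions of each other, so $t(s)$ has degree one, and (10) holds as an identity of rational functions. As $s\to\infty$, we have $\Gamma_{(s)}\to0$, which forces $t\to\infty$. Hence $t=\alpha s+\beta$ with $\alpha+\beta=1$.

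At $s=0$, (10) gives $(I-\beta L)\tilde C=C$. Applying $I-\beta L$ to the first equation and subtracting the second gives $\alpha L\Gamma_{(s)}=(I-\beta L)\tilde L\Gamma_{(s)}$. The Taylor coefficients of $\Gamma_{(s)}$ span $\mathbb S$, so
$$\alpha\tilde L^{-1}=L^{-1}-\beta I.$$
Apply both sides to $yy'$, where $y\neq 0$ is not an eigenvector of $A$. The left side has rank one, and the right side has rank two unless $\beta=0$. Thus $\tilde L=L$, so $\tilde A=\pm A$, a contradiction. ∎

## 6 Proof of Theorem 2

Let $R=(R_m)_m$, where $R_m=A_m\widehat\Gamma_mA_m'+C-\widehat\Gamma_m$. By (1), dropping the index $m$,
$$TR_m=x(T)x(T)'-x(0)x(0)'-\sum_{t=1}^T\Big(\eta(t)\eta(t)'-C+2\operatorname{sym}\big(Ax(t-1)\eta(t)'\big)\Big).$$
By the martingale central limit theorem, $\sqrt T R$ converges in law to a centered Gaussian vector $\zeta$ with independent blocks. The variance of block $m$ in direction $S\in\mathbb S$ is
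$$2\operatorname{tr}(SCSC)+4\operatorname{tr}(SA_m\Gamma_mA_m'SC).$$
For independent samples, it is instead $2\|\Gamma_m^{1/2}(A_m'SA_m-S)\Gamma_m^{1/2}\|^2$. Both are at most $8\bar\gamma^2\|S\|^2$.

The loss at $\theta$ tends to zero almost surely. Since $\widehat A_m\widehat\Gamma_m\widehat A_m'$ and $\widehat C$ are positive semidefinite, the minimizers stay bounded. Every limit point solves (2) with a positive definite noise covariance, so it is equivalent to $\theta$. By regularity, $\widehat\theta\to\theta$ after changes of sign, which affect neither the loss nor the constraints.

Thus $\widehat\theta-\theta$ equals a tangent vector $(E,Y)$ up to a relative error $o_P(1)$. Let $z=(\mathcal L_m)_m$ be its image. The residual vector at $\widehat\theta$ is $R+z+e$, with $\|e\|=o_P(1)\|z\|$. Let $P$ be the orthogonal projection onto the image of the tangent space. Optimality gives
$$\|z+e\|^2\le2\|PR\|\,\|z\|+2\|R\|\,\|e\|,$$
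so $\|z\|\le2\|PR\|+o_P(T^{-1/2})$.

The rank of $P$ is $p_M\le2k(M+d^2)$. With probability at least $1-\delta/2$, Gaussian concentration gives $\|P\zeta\|^2\lesssim\bar\gamma^2(p_M+\log(1/\delta))$. The definition of $\mu(\theta)$ completes the proof. ∎

## 7 Proof of Theorem 3

From here on, implicit constants may depend on $\varepsilon$, except in $O(\varepsilon)$ terms and where called universal. "With high probability" means with probability $1-o(1)$ as $d\to\infty$, uniformly in $k$, $M$ and $\xi$.

Write $Z(b)=\sum_ib[i]Z_i$, and work on the event of Lemma 3. There $A_m=r_m(I+O(\varepsilon))$ in operator norm, which gives stability and $\bar\gamma\le6$. Regularity holds almost surely by Theorem 1. It remains to bound $\mu$.

### 7.1 An Inequality along One Ray

Fix $\xi$, and set
$$b=(1,\xi),\qquad Z=Z(b)/\|b\|,\qquad\rho=\varepsilon\|b\|,\qquad W=I+\rho Z.$$
Let $G_j=W^jW'^j$, $D=G_2-G_1^2$, and $\Gamma_{(s)}=\sum_js^jG_j$. The space $\mathcal U=W^{-1}\mathcal W$ consists of the matrices $u=aI+W^{-1}Z(z)$ with $z[1]=0$. By Lemma 3, with universal constants,
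$$\|u\|\asymp\|\operatorname{sym}u\|\asymp\sqrt d\,(|a|+\|z\|).\tag{11}$$

Put $S=Z+Z'$ and $B=[Z,Z']$. In operator norm, $(G_1-I)/\rho=S+O(\varepsilon)$ and $D/\rho^2=WBW'=B+O(\varepsilon)$. For small $\varepsilon_0$, Lemma 4 therefore gives
$$\|K\|\lesssim\|[K,G_1]\|+\|[K,G_2]\|\quad\text{for all skew-symmetric }K.\tag{12}$$

**Proposition 2.** *For each fixed $\xi$, with high probability, all $X\in\mathbb M$ and $Y\in\mathbb S$ satisfy*
$$\int_{0.49}^{0.81}\min_{u\in\mathcal U}\big\|Y+\operatorname{sym}\big((sX+u)\Gamma_{(s)}\big)\big\|^2ds\gtrsim\operatorname{dist}(X,\mathcal U)^2+\|Y\|^2.$$

*Proof.* We may assume that $X\perp\mathcal U$ and $\|X\|^2+\|Y\|^2=1$. Complexify the spaces, and let $P$ project orthogonally onto $\operatorname{sym}\mathcal U$. On the disc $|s|<0.9$, we have $(1-s)\Gamma_{(s)}=I+O(\varepsilon)$ in operator norm. By (11), the map $u\mapsto P\operatorname{sym}(u\Gamma_{(s)})$ has a uniformly bounded inverse. So there is a unique $u(s)\in\mathcal U$ for which
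$$F(s)=Y+\operatorname{sym}\big((sX+u(s))\Gamma_{(s)}\big)$$
satisfies $PF(s)=0$. Both $u$ and $F$ are analytic and bounded by a universal constant.

If another $u$ has residual $\tilde F$, then applying $P$ gives $\|u-u(s)\|\lesssim\|\tilde F\|$. Hence $\|F(s)\|^2$ is at most a constant times the integrand.

Fix a small $h>0$. By Montel's theorem and the identity theorem, a uniformly bounded analytic function whose $L^2$ norm on $[0.49,0.81]$ is small enough has its first four Taylor coefficients at zero bounded by $h^2$. Apply this to $\langle F(s),H\rangle$ for each unit matrix $H$. If the integral is below a threshold depending only on $h$, the Taylor coefficients of $F$ satisfy $\|F_j\|\le h^2$ for $j\le3$. We show that this is impossible.

Write $u(s)=\sum_ju_js^j$ and $X_1=X+u_1$. Then
$$\begin{aligned}F_0&=Y+\operatorname{sym}u_0,&F_2&=\operatorname{sym}(u_2+X_1G_1+u_0G_2),\\F_1&=\operatorname{sym}(X_1+u_0G_1),&F_3&=\operatorname{sym}(u_3+u_2G_1+X_1G_2+u_0G_3).\end{aligned}$$
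The matrix $K=X_1+u_0G_1-F_1$ is real and skew-symmetric, with $\|K\|\lesssim1$. Substituting it gives
$$\big\|\operatorname{sym}(u_2+u_0D)+\tfrac12[K,G_1]\big\|\lesssim h^2,\tag{13}$$
$$\big\|\operatorname{sym}u_3+\tfrac12[K,G_2]\big\|\lesssim h^2+\|u_0\|+\|u_2\|.\tag{14}$$

The block projections $\mathcal B_{j,h}$ defined in Section 8 satisfy $\|\mathcal B_{j,h}[K,G_j]\|\le h\|K\|$. Applying $\mathcal B_{1,h^2}$ to (13) and using Lemma 5 gives $\|u_0\|+\|u_2\|\lesssim h$. Applying $\mathcal B_{2,h}$ to (14) then gives $\|u_3\|\lesssim\sqrt h$.

Both commutators are now $O(\sqrt h)$, and so is $K$ by (12). Thus $\|X\|\le\|X_1\|\lesssim\sqrt h$ and $\|Y\|\lesssim h$. For small $h=h(\varepsilon)$, this contradicts the normalization. ∎

### 7.2 Combining the Systems

Let $b_m=(1,\xi_m)$. On the pairs $(\Phi,Y)$ of (3), define the quadratic forms
$$\nu=\mathbb E_\xi\|\Phi(b)\|^2+\|Y\|^2,\qquad q_m=\min_{w\in\mathcal W}\big\|2\operatorname{sym}\big((r_m\Phi(b_m)+w)\Gamma_mA_m'\big)+Y\big\|^2.$$
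Call $\xi$ *good* if the inequality of Proposition 2 holds for it. By Fubini's theorem and Markov's inequality, with high probability over the basis, all $\xi$ outside a set of probability $o(1)$ are good. Fix such a basis.

For good $\xi_m$, apply Proposition 2 with $s=r_m^2$ to the pair $W^{-1}\Phi(b_m)$ and $\tfrac12W^{-1}YW'^{-1}$. This gives
$$\mathbb E_{r_m}q_m\gtrsim\|\Phi(b_m)\|^2+\|Y\|^2.$$
Affine functions on a ball have comparable $L^2$ and $L^4$ norms, so $\mathbb E\|\Phi(b)\|^4\lesssim\nu^2$. By Cauchy–Schwarz, the remaining $\xi$ carry only an $o(1)$ fraction of $\nu$. Hence $\mathbb Eq_m\gtrsim\nu$.

Since $\mathbb E\xi\xi'=I/(k+1)$, we also have $q_m\lesssim\|\Phi(b_m)\|^2+\|Y\|^2\lesssim k\nu$. The forms act on a space of dimension at most $d^3$. For $M\ge c_\varepsilon^{-1}k\log d$, Lemma 6 shows that with high probability, for all $(\Phi,Y)$,
$$\sum_m\|\mathcal L_m\|^2\ge\sum_mq_m\gtrsim M\nu\gtrsim\sum_m\big(\|\Phi(b_m)\|^2+\|Y\|^2\big).\tag{15}$$

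Finally, $\Gamma_mA_m'=r_m(1-r_m^2)^{-1}(I+O(\varepsilon))$. By Lemma 3,
$$\|w_m\|\lesssim\|\operatorname{sym}(w_m\Gamma_mA_m')\|\lesssim\|\mathcal L_m\|+\|\Phi(b_m)\|+\|Y\|.$$
Together with (15), this gives $\mu(\theta)\gtrsim1$. ∎

## 8 Auxiliary Probabilistic Inequalities

Lemmas 3–5 are proved in the Appendix.

**Lemma 3.** *With high probability, for all $a\in\mathbb R$ and $z\in\mathbb R^k$,*
$$\|Z(z)\|_{\rm op}\le3\|z\|,\qquad\|aI+\operatorname{sym}Z(z)\|^2\ge d(a^2+\|z\|^2)/4.$$

**Lemma 4.** *There is a universal $c>0$ such that, with high probability, $\|[K,S]\|+\|[K,B]\|\ge c\|K\|$ for all real skew-symmetric $K$.*

For $j=1,2$ and $h\in(0,1)$, cover the spectrum of $G_j$ by at most $2/h$ disjoint intervals of length $h$. Let $P_l$ be the corresponding spectral projections, and set $\mathcal B_{j,h}H=\sum_lP_l(\operatorname{sym}H)P_l$. This is an orthogonal projection on $\mathbb M$.

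**Lemma 5.** *For each fixed $h$, with high probability, all $u,v\in\mathcal U$ satisfy*
$$\|\mathcal B_{1,h}(u+vD)\|\gtrsim\sqrt h\,(\|u\|+\|v\|),\qquad\|\mathcal B_{2,h}u\|\gtrsim\sqrt h\,\|u\|.$$
*The implicit constants do not depend on $h$.*

**Lemma 6 (Matrix Chernoff bound [22]).** *Let $q_1,\dots,q_M$ be i.i.d. nonnegative quadratic forms on $\mathbb R^n$, and let $\nu$ be a positive definite form. Suppose that $q_m\le L\nu$ and $c\nu\le\mathbb Eq_m\le c'\nu$. Then $cM\nu/2\le\sum_mq_m\le2c'M\nu$ with probability at least $1-2ne^{-cM/(8L)}$.*

## 9 Concluding Remarks

A shared basis makes dynamics identifiable from data that cannot identify any one system. For $k<d/2$, generically $2k+2$ steady-state covariances suffice and $2k$ do not. For the random systems of Section 4, the large-sample error has the same order as with full trajectories.

Three questions remain open. We do not know whether $2k+1$ systems give uniqueness when $k\ge2$. We have not treated $d/2\le k<N$, while for $k\ge N$ the inequality $p_M>MN$ rules out generic identifiability for every $M\ge k$. Finally, an efficient algorithm with an explicit $T_0$ would need a global, quantitative form of Theorem 1.

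## Appendix: Proofs of Auxiliary Results

We use Gaussian concentration and the standard bounds on nets and singular values [23]. In particular, a nonnegative $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P\big(f<(\mathbb Ef^2)^{1/2}-L-t\big)\le e^{-t^2/(2L^2)}$.

**Proof of Lemma 3.** The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{\|z\|=1}\|Z(z)\|_{\rm op}\le2+\sqrt{k/d}<2.8.$$
The supremum is $d^{-1/2}$-Lipschitz, so the first bound follows.

The traceless symmetric parts of the $Z_i$ form an $(N-1)\times k$ Gaussian matrix whose smallest singular value is $(1-o(1))\sqrt{d/2}$. The vector $(\operatorname{tr}Z_i)_i$ is standard normal, so its norm is at most $\sqrt d$ with high probability. The component along $I$ then contributes $(a\sqrt d+\operatorname{tr}Z(z)/\sqrt d)^2\ge da^2/2-\|z\|^2$. Adding the two contributions gives the second bound. ∎

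**Proof of Lemma 4.** All constants in this proof are universal. The matrix $V=Z-Z'$ is independent of $S$, and $B=[V,S]/2$. Condition on $S$ and use its eigenbasis, with eigenvalues $\lambda_i$. Then $B$ is symmetric, with independent centered Gaussian entries of variance $\sigma_{ij}^2=(\lambda_i-\lambda_j)^2/(2d)$ for $i\le j$.

With high probability, $\|S\|_{\rm op}\le6$ and $\|B\|_{\rm op}\le9$. Fix a small $h>0$. By the semicircle law, we may also assume that intervals of length $1$ and $h$ contain at most $d/4$ and $hd$ eigenvalues, respectively. Divide the indices into blocks by a grid of mesh $h$.

*Step 1: projections.* For a complex orthogonal projection $\Pi$ of rank $1\le p\le d/2$, let $f(\Pi)=\|(I-\Pi)B\Pi\|$. Then
$$\mathbb Ef(\Pi)^2=\sum_{i,j}\sigma_{ij}^2\big(\Pi_{ii}(1-\Pi_{jj})-\operatorname{Re}\Pi_{ij}^2\big)\ge\frac p{32}-\frac{72p}d.$$
Here we used that $\sum_j(1-\Pi_{jj})\ge d/2$, and that at most $d/4$ eigenvalues lie within $1/2$ of $\lambda_i$. As $f$ is $O(d^{-1/2})$-Lipschitz, $\mathbb P(f(\Pi)<\sqrt p/8)\le e^{-cpd}$.

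A block-diagonal projection equals $UU^*$, where each of the $p$ orthonormal columns of $U$ is supported in one block. These $U$ have a $\sqrt p/600$-net of size at most $d^pe^{O(hpd)}$, and $f$ is $36$-Lipschitz in $U$. For $h$ small enough, a union bound gives $f(\Pi)\ge\sqrt p/16$ for all block-diagonal projections and all $p\le d/2$.

*Step 2: block-diagonal $K$.* The Hermitian matrix $\sqrt{-1}\,K$ has a symmetric spectrum, so at most $d/2$ of its eigenvalues are positive. Let $y_i$ be its orthonormal eigenvectors, and let $\phi_i$ be the positive parts of the eigenvalues. Put $\omega_{ij}=|y_i^*By_j|^2$, and let $\Pi_t$ be the spectral projection for $\{\phi_i^2>t\}$. Each $\Pi_t$ is block-diagonal. Step 1 and Cauchy–Schwarz give
$$\frac{\|\phi\|^2}{128}\le2\int_0^\infty f(\Pi_t)^2\,dt=\sum_{i,j}\omega_{ij}|\phi_i^2-\phi_j^2|\le\|[K,B]\|\cdot2\|B\|_{\rm op}\|\phi\|.$$
Since $\|\phi\|^2=\|K\|^2/2$, we obtain $\|[K,B]\|\gtrsim\|K\|$.

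*Step 3: general $K$.* Apply Steps 1 and 2 to the $q$ grids obtained by shifts through multiples of $h/q$. Two eigenvalues closer than $h/q$ are separated by at most one of these grids. So for some grid, the off-block part of $K$ satisfies
$$\|K_{\rm off}\|^2\le\|K\|^2/q+(q/h)^2\|[K,S]\|^2.$$
Step 2, applied to $K-K_{\rm off}$, gives $\|K\|\lesssim\|[K,B]\|+\|K_{\rm off}\|$. Taking $q$ to be a large constant completes the proof. ∎

**Proof of Lemma 5.** Write $\mathcal B=\mathcal B_{1,h}$ and $\tau=\operatorname{tr}/d$. Put $Q=W'W$ and $\Delta=WW'-Q=\rho^2B$, so that $D=W\Delta W'$. The matrices $Q$ and $Q+\Delta$ have the same spectrum. Comparing the traces of their squares and cubes gives
$$\tau(D)=\tau(Q\Delta)=-\tfrac12\tau(\Delta^2),\qquad\tau(G_1D)=\tau(Q^2\Delta)=-\tau(Q\Delta^2)-\tfrac13\tau(\Delta^3).$$
Consequently,
$$\tau(G_1D)-\tau(G_1)\tau(D)=-\big(\tfrac12+O(\varepsilon)\big)\rho^4\tau(B^2).$$
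By the entrywise description of $B$ above, $\tau(B^2)\to2$ in probability. The projection $\mathcal B$ fixes $I$ and $G_1$. Taking inner products with $G_1-\tau(G_1)I$ and with $I$ therefore gives
$$\|aI+\tilde aD\|\ge\|\mathcal B(aI+\tilde aD)\|\gtrsim\sqrt d\,(|a|+|\tilde a|)\quad\text{for all }a,\tilde a\in\mathbb R.\tag{16}$$

Now fix $u=aI+W^{-1}Z(z)$ and $v=\tilde aI+W^{-1}Z(\tilde z)$, and put $n=\|z\|+\|\tilde z\|$. Let $z_\perp,\tilde z_\perp$ be the components orthogonal to $b$. Since $z[1]=\tilde z[1]=0$ and $\|\xi\|\le1$, they retain at least half of the squared norms.

Condition on $Z$. The mean of $u+vD$ is within $O(\sqrt d\,n)$ of $aI+\tilde aD$. Its centered part has the law of $W^{-1}\Xi R^{1/2}$, where $\Xi$ has independent $\mathcal N(0,1/d)$ entries and
$$R=\sum_i\big(z_\perp[i]\,I+\tilde z_\perp[i]\,D\big)^2.$$
We have $\|R\|_{\rm op}\lesssim n^2$, and $\operatorname{tr}R\gtrsim dn^2$ by (16). Since $\mathbb E\operatorname{tr}((\Xi H)^2)=\|H\|^2/d\ge0$ for every fixed $H$,
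$$\mathbb E\big\|\mathcal B(W^{-1}\Xi R^{1/2})\big\|^2\ge\frac1{4d}\sum_l\operatorname{rank}(P_l)\operatorname{tr}(P_lR).$$
The blocks of rank below $chd$ have total rank at most $2cd$. For small $c=c(\varepsilon)$, they carry at most half of $\operatorname{tr}R$. The right side is therefore at least a constant times $hdn^2$.

If $n$ is at least a small constant times $|a|+|\tilde a|$, we use this variance bound. Otherwise we use the mean and (16). In both cases,
$$\big(\mathbb E\|\mathcal B(u+vD)\|^2\big)^{1/2}\gtrsim\sqrt{hd}\,(|a|+|\tilde a|+n).$$
The norm is $O(n/\sqrt d)$-Lipschitz, so it exceeds half of this lower bound with probability at least $1-e^{-chd^2}$.

On the event of Lemma 3, the linear map $(a,z,\tilde a,\tilde z)\mapsto\mathcal B(u+vD)$ has norm $O(\sqrt d)$. Its domain has dimension $2k<d$. A union bound over a $c\sqrt h$-net of the unit sphere, together with (11), proves the first inequality.

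The second inequality follows by the same argument with $v=0$, using only $\mathcal B_{2,h}I=I$ in place of (16). ∎
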